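# ADAPTIVE PRODUCT SETTINGS COMPETE WITH COLLECTIVE MEASUREMENTS ON EVERY FAMILY OF FULL-RANK STABILIZER GROUPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many product-Pauli settings are needed to identify the unsigned stabilizer group of a pure $n$-qubit stabilizer state. Take any family of such groups, with uniformly random signs, and suppose that some collective measurement identifies its members from $m$ copies. We prove that one adaptive policy, the same for all families, identifies them with constant error from $O(m\log^2 n)$ product settings of $O(n)$ copies each. Only the classical decoder, which may be inefficient, depends on the family. The proof has two parts. First, feedback simulates Bell sampling exactly, at $O(\log n)$ expected settings per sample. Second, under every prior, $m$ Bell samples carry at least half as much information about the group as any measurement of $m$ copies. The simulation also learns every group generated by weight-$w$ checks and $k$ further relations from $O(w\log^2 n+k)$ settings, whereas nonadaptive policies need $\Omega((3/2)^w)$. The comparison with collective measurements fails, by a factor $\Omega(\sqrt n)$, if signs must be recovered or if the target has one maximally mixed logical qubit.

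## 1 INTRODUCTION

A product-Pauli experiment fixes one axis on each qubit and records a batch of bitstrings. Anonymous (2027) proposed choosing each new setting from the stabilizer relations found so far, without knowledge of the target's family, and treated the number of settings as the main cost. That work proves an exponential gain over uniformly random settings on GHZ states and observes smaller gains on graph and code states. Its guarantees rest on certificates that must be checked for each kind of target. We ask the general question: *can one uninformed feedback policy exploit every kind of structure that helps any quantum learner identify the group?*

**The benchmark.** We compare against a learner that knows the family, stores all its copies coherently, and applies the best joint measurement. For pure stabilizer targets, the answer is yes. The number of product settings needed is at most $O(\log^2 n)$ times the number of copies that this learner uses.

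**Assembling relations.** A setting reveals only the relations whose letters match its axes, and some relations are matched with exponentially small probability. Our policy does not wait for such a match. It gives each unknown relation an $n$-bit address and builds the relation at a requested address as a product of relations that are easy to expose. A random address yields a uniformly random relation. This is the output of Bell difference sampling (Montanaro, 2017; Gross et al., 2021), and we call it a *Bell sample*.

**Contributions.** **(1) Exact Bell sampling from product settings.** Any addressed relation of a pure stabilizer state can be retrieved with $O(\log n)$ expected settings, and this order is optimal for retrieval (Theorem 1). **(2) A guarantee for every family.** An uncertainty relation bounds every collective measurement in terms of Bell samples (Theorem 2). Together these give the main result (Theorem 3). **(3) Explicit rates and limits.** We derive the rates in Table 1 and show that feedback, purity, and the omission of signs are each necessary.

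Table 1: **Setting complexity for pure stabilizer targets**, ignoring signs, at constant error. Lower bounds hold for a worst-case family or list.

| Task | Upper bound | Lower bound |
|---|---|---|
| Identify a member of a family with collective copy complexity $m$ | $O(m\log^2 n)$ | $\Omega(m)$ |
| Decide which of $M\le4^n$ Paulis, named afterward, are relations | $O(\log M\log n)$ | $\Omega(\log M)$ |
| Learn weight-$w$ checks and $k$ further relations | $O(w\log^2 n+k)$ | $\Omega(w+k)$ |
| Identify one of $N$ given groups | $O(\sqrt{\log N}\log n)$ | $\Omega(\sqrt{\log N})$ |

## 2 Problem Formulation: Settings Against Collective Copies

Write Pauli strings modulo phase as vectors $g\in V=\mathbb F_2^{2n}$. Let $\omega$ be the symplectic form and $W_g$ the Hermitian Pauli operator labeled by $g$. The target is a pure stabilizer state $\psi$ on $n\ge2$ qubits. Its relations form a Lagrangian subspace $S=S^\perp$, which we call its *group*. Their signs are defined by $W_g\psi=\varepsilon(g)\psi$. Logarithms are base two unless written $\ln$.

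**What does a setting reveal?** For $s\in\{X,Y,Z\}^n$, let $M_s$ be the span of its $n$ single-qubit axes. A query to $s$ returns the exposed subspace

$$K(s)=S\cap M_s$$

with its signs. This is the complete-extraction model of Anonymous (2027). The answer determines the whole outcome distribution, so our lower bounds allow unlimited copies per setting. For the upper bounds, a linear batch is enough.

**Lemma 1 (Extraction).** *A query can be answered with error at most $\eta$ from $n+1+\lceil\log(1/\eta)\rceil$ copies in polynomial time. If the copies are instead of a state $\rho$ with $\langle\psi|\rho|\psi\rangle\ge0.9$, the answer for $\psi$ can be found from $O(n+\log(1/\eta))$ copies, in time exponential in $n$.*

Our upper bounds count expected queries, and our lower bounds concern fixed budgets. Markov's inequality converts the former into the latter at constant error.

**What is the policy compared with?** Let $\mathcal F$ be any set of Lagrangian subspaces. Its *collective copy complexity* $m^*(\mathcal F)$ is the least $m\ge1$ for which some POVM on $\psi^{\otimes m}$ outputs $S$ with probability at least $2/3$, for every $S\in\mathcal F$. Here $\psi$ is uniform among the $2^n$ stabilizer states with group $S$. In particular, any quantum learner that works for all signs uses at least $m^*(\mathcal F)$ copies.

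## 3 Method: Retrieval by Shrinking Windows

### 3.1 Addresses from one query

Query any setting $s$. Identify $M_s$ with $\mathbb F_2^n$ and put a basis of $K(s)$ in reduced echelon form. Change the axis at each pivot position to a different axis, and call the resulting setting $s^\circ$. The *address* $x(g)\in\mathbb F_2^n$ of a Pauli string records where it anticommutes with $s^\circ$:

$$x(g)_i=1\iff g_i\notin\{I,s_i^\circ\}.$$

**Lemma 2 (Address map).** *We have $K(s^\circ)=0$. Hence $x:S\to\mathbb F_2^n$ is a linear bijection.*

### 3.2 The acquisition policy

The policy keeps a window $T$ of address bits that remain to be produced. It randomizes the axes inside $T$ and holds the others at $s^\circ$.

**Algorithm 1** Retrieve($y$)

1. Set $T\leftarrow\operatorname{supp}(y)$ and $g\leftarrow0$.
2. While $T\ne\varnothing$:
   - Draw $s_i$ independently and uniformly from $\{X,Y,Z\}$ for $i\in T$. Set $s_i=s_i^\circ$ elsewhere.
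   - Query $s$ and draw $h$ uniformly from $K(s)$.
   - Set $g\leftarrow g+h$ and $T\leftarrow T\setminus\operatorname{supp}x(h)$.
3. Return $g$, with the sign obtained by multiplying the signed factors $h$.

The **sampling policy** computes $s^\circ$ once and then calls Retrieve on independent uniform addresses. It has no parameters and takes polynomial time per query.

For example, querying $Z^n$ on a GHZ state can give $s^\circ=X^{n-1}Z$. The rarely exposed relation $X^{\otimes n}$ then has address $(0,\dots,0,1)$, so its window is a single qubit.

## 4 Theory: How Much Can Feedback Replace?

### 4.1 Every relation is retrieved in logarithmically many settings

**Theorem 1 (Retrieval and exact Bell sampling).** *For every pure stabilizer target and every $y\ne0$, Algorithm 1 returns the unique $g\in S$ with $x(g)=y$, together with its sign. If $|y|$ denotes Hamming weight, its number of queries $\tau$ satisfies*

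$$\Pr(\tau>j)\le|y|\,(23/24)^j,\qquad \mathbb E\tau\le25+24\ln|y|. \tag{1}$$

*The sampling policy therefore produces independent, exactly uniform elements of $S$ at $O(\log n)$ expected settings each.*

*Conversely, suppose a learner is promised $K(Z^n)=0$ and addresses are defined by $s^\circ=Z^n$. Finding the relation at address $(1,\dots,1)$ with probability $2/3$ requires $\Omega(\log n)$ settings in the worst case.*

Purity forces the relation $h$ to touch a constant fraction of the window on average. A particular heavy relation is unlikely to match random axes, so $h$ has entropy proportional to $|T|$. Since $h$ is determined by its address, that address cannot usually be sparse. The window therefore shrinks geometrically (Appendix A). The converse is proved in Appendix D.2.

### 4.2 Bell samples carry half of the available information

**Theorem 2 (Information comparison).** *Let $S$ have any distribution on Lagrangian subspaces, and give the target uniformly random signs. Let $O$ be the outcome of any POVM on $\psi^{\otimes m}$, and let $Y$ consist of $m$ independent uniform elements of $S$. Then*

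$$I(S;O)\le2\,I(S;Y). \tag{2}$$

The proof replaces each copy by the uniform superposition over $S$. Because $S=S^\perp$, this state gives the same outcome distribution in two mutually unbiased bases. An entropic uncertainty relation then limits the information it can hold (Appendix B.1).

### 4.3 One policy for every family

**Theorem 3 (Main theorem).** *For every family $\mathcal F$ of Lagrangian subspaces and every $0<\delta<1/2$, there is a classical rule for stopping and decoding the sampling policy with the following guarantee. For every $S\in\mathcal F$ and every choice of signs, it outputs $S$ with probability at least $1-\delta$, after an expected*

$$O\Big(\big(m^*(\mathcal F)\log n+\log(1/\delta)\big)\log n\Big) \tag{3}$$

*product-Pauli settings. The implied constant is absolute. The rule need not be computationally efficient.*

Inequality (2) holds for every prior, so it also holds for every posterior. Each batch of $m^*(\mathcal F)$ Bell samples thus removes about a third of the remaining entropy (Appendix B.2). The same argument shows that two-copy Bell measurements are within a factor $O(\log n)$ of the optimal copy complexity on every family.

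At constant error, Lemma 1 implements (3) with $O(m^*(\mathcal F)\,n\log^2 n)$ copies in total.

## 5 Consequences: Breadth and Limits

### 5.1 Which targets become easy?

The following decoders are explicit. They use Theorem 1 directly and avoid the extra logarithm of Theorem 3. Proofs are in Appendix C.

**Corollary 1 (Measure first, name the observables later).** *For any pure stabilizer target, $O(\log(M/\delta)\log n)$ expected settings determine which of $M$ Pauli strings belong to $S$, with probability at least $1-\delta$. The strings may have any weight. They may be disclosed after the experiment, provided they are chosen independently of its record.*

**Corollary 2 (Sparse checks and further relations).** *Suppose the relations of weight at most $w$ span a subspace of codimension at most $k$ in $S$. Given only $w$ and $\delta$, one can learn $S$ with probability at least $1-\delta$ from*

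$$O\big((w\log n+\log(1/\delta))\log n+k\big)$$

*expected settings, in time $n^{O(w)}$ at constant $\delta$. Suppose further that each of the spanning checks is supported inside one of $J$ known sets of at most $w$ qubits. Then $O((w+\log(J/\delta))\log n+k)$ settings and time polynomial in $n$, $J$ and $\log(1/\delta)$ suffice.*

The first statement needs no knowledge of supports or local frames, and no bound on qubit degrees. It covers GHZ states, sparse graph states, and stabilizer states in LDPC codes.

For $k=0$, the bound for uniformly random settings is $O(3^w\log n)$ (Anonymous, 2027, Appendix C.2). That bound is the better one when $w$ is fixed and $n$ grows. Corollary 2 removes its exponential dependence on $w$. At $w=\log^2n$, feedback uses polylogarithmically many settings, while every nonadaptive policy needs superpolynomially many (Proposition 1(b)).

**Corollary 3 (Any finite list).** *Any of $N\ge2$ given Lagrangian subspaces can be identified with probability at least $1-\delta$ from $O((\sqrt{\log N}+\log(1/\delta))\log n)$ expected settings, using a search through the list. In particular, at constant error, $O(\sqrt\gamma\log^{3/2}n)$ settings identify the group of a state prepared from $|0^n\rangle$ by $\gamma\ge n$ unknown one- and two-qubit Clifford gates.*

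**Recovering signs.** Let $v(S)$ be the least number of settings whose exposed subspaces span $S$. Once $S$ is known, $v(S)$ further settings determine the state. Even a learner that is told $S$ cannot determine all signs with fewer. If the checks in Corollary 2 can be chosen so that each qubit meets at most $\Delta$ of them, greedy coloring of their overlaps gives $v(S)\le w\Delta+k$.

### 5.2 Which assumptions are necessary?

**Proposition 1 (Limits).** *The following hold for learners with success probability at least $2/3$.*

**(a) Rates.** *Identifying an arbitrary Lagrangian on $q$ qubits requires at least $(q-1)/\log5$ adaptive settings.*

**(b) Feedback.** *For $2\le w\le n$, identifying all groups generated in weight at most $w$ requires at least $\frac13(3/2)^w$ nonadaptive settings.*

**(c) Signs.** *There is a known group $S_*$ whose signs require $\Omega(\sqrt n)$ adaptive settings. One entangled measurement of one copy determines them.*

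**(d) Purity.** *There is a family of rank-$(n-1)$ groups, each presented as a maximally mixed code state, whose identification requires $\Omega(\sqrt n)$ adaptive settings. Entangled measurements identify its members from three copies, for all signs.*

Padding the targets in (a) with known $|0\rangle$ qubits gives every lower bound in Table 1. The padded family has $2^{\Theta(q^2)}$ members and $m^*=O(q)$ (Montanaro, 2017). Its members are determined by the membership of $4^q$ Pauli strings. It satisfies Corollary 2 both with $(w,k)=(q,0)$ and with $(w,k)=(1,q)$.

## 6 Discussion

**Learning takeaway.** For pure stabilizer targets, structure that lets a collective measurement identify the group from few copies also lets an uninformed policy identify it from few product settings. Knowledge of that structure is needed only in the decoder.

Three questions remain. We do not know whether the factor $\log^2n$ can be reduced, since the converse in Theorem 1 concerns prescribed addresses rather than random samples. We have no efficient decoder for checks of growing weight at unknown locations. Finally, Lemma 1 tolerates constant global infidelity, but our copy bounds do not extend to constant readout error on each qubit.

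## GUIDE TO THE SUPPLEMENTARY MATERIAL

| Question | Location |
|---|---|
| Why does the window shrink? | Appendix A: Lemmas 1–4 and the upper bound of Theorem 1 |
| Why are Bell samples enough? | Appendix B: Theorems 2 and 3 |
| How are structured targets decoded? | Appendix C: Corollaries 1–3 |
| What cannot be improved? | Appendix D: the converse of Theorem 1 and Proposition 1 |
| What was known before? | Appendix E |

## A FROM EXPOSED RELATIONS TO EXACT SAMPLES

### A.1 Extraction and addresses

*Proof of Lemma 1.* Each $g\in M_s$ corresponds to a parity of the outcome bits. If $g\in S$, this parity is constant and gives the sign of $g$. Otherwise $g$ anticommutes with an element of $S$, and its parity is a fair coin. Fewer than $2^n$ such parities exist, so the probability that any is constant on $b$ copies is at most $2^{n-(b-1)}$. Gaussian elimination finds all constant parities. This proves the first statement.

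Now suppose $\langle\psi|\rho|\psi\rangle\ge0.9$. For $h\in S$, the inequality $(I+\varepsilon(h)W_h)/2\succeq|\psi\rangle\langle\psi|$ gives $\varepsilon(h)\operatorname{tr}(\rho W_h)\ge0.8$. If $g\notin S$, choose $h\in S$ anticommuting with it. Then $\operatorname{tr}(\rho W_g)^2+\operatorname{tr}(\rho W_h)^2\le1$, so $|\operatorname{tr}(\rho W_g)|\le0.6$.

By Hoeffding's inequality and a union bound, $O(n+\log(1/\eta))$ copies estimate all $2^n$ parity means with error below $0.1$. Thresholding their absolute values at $0.7$ recovers $K(s)$, and the estimates give the signs. □

*Proof of Lemma 2.* Let $A$ be the pivot set and $(b_i)_{i\in A}$ the reduced basis of $K(s)$. Thus $b_i$ has the letter $s_i$ at $i$ and the identity at all other sites of $A$.

Take $g\in K(s^\circ)$. The settings $s$ and $s^\circ$ agree outside $A$, so only site $i$ can contribute to $\omega(g,b_i)$. This product vanishes because both strings lie in $S$. Since $s_i^\circ\ne s_i$, we get $g_i=I$ for every $i\in A$.

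Hence $g\in K(s)$, and $g$ vanishes on every pivot, so $g=0$. The kernel of $x|_S$ is $K(s^\circ)$ and $\dim S=n$, so $x|_S$ is bijective. □

### A.2 Progress in one window

**Lemma 3 (One axis in three).** *Fix a qubit $i$ and the axes on all other qubits. For at least one choice of $s_i$, the subspace $K(s)$ contains a relation that acts nontrivially on $i$.*

*Proof.* Let $U$ be the span of the other $n-1$ axes, and let $V_i$ be the space of Paulis on qubit $i$. Then $U^\perp=U\oplus V_i$. Since $S=S^\perp$,

$$\dim(S\cap U^\perp)=2n-\dim(S+U)=\dim(S\cap U)+1.$$

So there is $g\in S\cap(U\oplus V_i)$ with $g\notin U$. Its letter $g_i$ is not the identity, and the choice $s_i=g_i$ exposes it. □

**Lemma 4 (Window contraction).** *In an iteration of Algorithm 1 with window $T\neq\varnothing$,*

$$\operatorname{supp}x(h)\subseteq T,\qquad \mathbb E|x(h)|\ge|T|/24.$$

*Proof.* Outside $T$ we have $h_i\in\{I,s_i^\circ\}$, which gives the inclusion.

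Fix $i\in T$. By Lemma 3, the linear map $K(s)\to\{I,s_i\}$ that reads site $i$ is onto with probability at least $1/3$. In that event a uniform $h\in K(s)$ is nontrivial at $i$ with probability $1/2$. Writing $\operatorname{wt}_T$ for Pauli weight inside $T$, we obtain $\mathbb E\operatorname{wt}_T(h)\ge|T|/6$.

For every fixed string $f$,

$$\Pr(h=f)\le\Pr(f\in M_s)\le3^{-\operatorname{wt}_T(f)}.$$

The Shannon entropy of $h$, over both the setting and the draw from $K(s)$, therefore satisfies

$$H(h)\ge(\log3)\,\mathbb E\operatorname{wt}_T(h)\ge\frac{\log3}{6}|T|>0.26\,|T|. \tag{A.1}$$

Put $p=\mathbb E|x(h)|/|T|$ and let $H_2$ be the binary entropy. Lemma 2, subadditivity, and concavity give

$$H(h)=H(x(h))\le\sum_{i\in T}H(x(h)_i)\le|T|\,H_2(p). \tag{A.2}$$

If $p\le1/24$, then $H_2(p)\le H_2(1/24)<0.25$, which contradicts (A.1). □

### A.3 Proof of the upper bound in Theorem 1

The inclusion in Lemma 4 shows that each iteration preserves the identity $x(g)+\mathbf 1_T=y$. Also $g\in S$ throughout. At termination $x(g)=y$, and Lemma 2 identifies $g$ uniquely. A product of signed stabilizers is a signed stabilizer, so the returned sign is correct.

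Let $T_j$ be the window after $j$ iterations, taken to be empty after termination. Lemma 4 gives $\mathbb E|T_j|\le|y|(23/24)^j$. Markov's inequality yields the tail bound in (1), and

$$\mathbb E\tau\le\sum_{j\ge0}\min\{1,|y|e^{-j/24}\}\le1+\int_0^\infty\min\{1,|y|e^{-u/24}\}\,du=25+24\ln|y|.$$

The output is a fixed bijective function of $y$. Independent uniform addresses thus give independent uniform relations. □

## B FROM COLLECTIVE MEASUREMENTS TO BELL SAMPLES

Write $H(\rho)$ for von Neumann entropy. We use two published inequalities.

- **Holevo's bound** (Holevo, 1973). For an ensemble of pure states with average $\rho$, the mutual information between the label and the outcome of any POVM is at most $H(\rho)$.
- **Entropic uncertainty** (Berta et al., 2010, with trivial memory; Frank & Lieb, 2012). Let $\rho$ be a state in dimension $D$. Let $A$ and $B$ be its outcomes in two orthonormal bases whose mutual overlaps all have squared modulus $1/D$. Then $H(A)+H(B)\ge\log D+H(\rho)$.

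### B.1 Proof of Theorem 2

Let $|\Phi\rangle=2^{-n/2}\sum_z|z,z\rangle$. The vectors $|g\rangle=(W_g\otimes I)|\Phi\rangle$, for $g\in V$, form an orthonormal basis. Define

$$|S\rangle=2^{-n/2}\sum_{g\in S}|g\rangle .$$

*Step 1: a fixed channel turns $|S\rangle^{\otimes m}$ into the learner's input.* The expansion $|\psi\rangle\langle\psi|=2^{-n}\sum_{g\in S}\varepsilon(g)W_g$ gives

$$\psi\otimes\bar\psi=2^{-n/2}\sum_{g\in S}\varepsilon(g)|g\rangle .$$

For $\mathbf g=(g_1,\dots,g_m)\in V^m$, put $\sigma(\mathbf g)=g_1+\dots+g_m$. Define the phase $c(\mathbf g)$ by

$$W_{g_1}\cdots W_{g_m}=c(\mathbf g)\,W_{\sigma(\mathbf g)}.$$

Neither $\sigma$ nor $c$ depends on $S$. When $\mathbf g\in S^m$, applying both sides to $\psi$ gives $\prod_a\varepsilon(g_a)=c(\mathbf g)\,\varepsilon(\sigma(\mathbf g))$. Hence

$$(\psi\otimes\bar\psi)^{\otimes m}=2^{-nm/2}\sum_{\mathbf g\in S^m}c(\mathbf g)\,\varepsilon(\sigma(\mathbf g))\,|\mathbf g\rangle. \tag{B.1}$$

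Randomizing the signs multiplies $\varepsilon$ by a uniform character of $S$. For $u,u'\in S$, we therefore have $\mathbb E[\varepsilon(u)\varepsilon(u')]=\mathbf 1\{u=u'\}$.

Let $\Pi_u$ project onto the span of the $|\mathbf g\rangle$ with $\sigma(\mathbf g)=u$, and let $C$ be the diagonal unitary with entries $c(\mathbf g)$. The sign average of the projector onto (B.1) is

$$\sum_{u\in V}C\,\Pi_u\,(|S\rangle\langle S|)^{\otimes m}\,\Pi_u\,C^\dagger .$$

This is the output of a channel that does not depend on $S$. Discarding the $\bar\psi$ registers leaves the sign average of $(|\psi\rangle\langle\psi|)^{\otimes m}$. So $O$ can be produced by a fixed POVM on $|S\rangle^{\otimes m}$, and Holevo's bound gives

$$I(S;O)\le H(\rho),\qquad \rho=\mathbb E_S\,(|S\rangle\langle S|)^{\otimes m}. \tag{B.2}$$

*Step 2: self-duality bounds the entropy.* Let $F|g\rangle=2^{-n}\sum_{h\in V}(-1)^{\omega(g,h)}|h\rangle$. This operator is unitary, and orthogonality of characters gives $F|S\rangle=|S^\perp\rangle=|S\rangle$.

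Measuring $\rho$ in the basis $|\mathbf g\rangle$ produces the law of $Y$. So does applying $F^{\otimes m}$ first and then measuring. These two measurement bases are mutually unbiased in dimension $4^{nm}$. The uncertainty relation gives

$$2H(Y)\ge2nm+H(\rho).$$

Since $H(Y\mid S)=nm$, this says $H(\rho)\le2I(S;Y)$. Combining it with (B.2) proves the theorem. □

### B.2 Proof of Theorem 3

Let $m=m^*(\mathcal F)$, and let $O$ be the output of a POVM that attains this value.

*Step 1: one batch contracts entropy.* Fix any prior $\pi$ on $\mathcal F$. Let $P_S$ be the law of $O$ given $S$, and let $Q$ be its marginal law. Data processing for the event $\{O=S\}$, which has $P_S$-probability at least $2/3$, gives

$$D(P_S\|Q)\ge\tfrac23\log\frac1{Q(S)}-1 .$$

Average over $\pi$ and use Gibbs' inequality, $\sum_S\pi(S)\log(1/Q(S))\ge H(\pi)$. This yields $I(S;O)\ge\frac23H(\pi)-1$. By Theorem 2, a batch $Y$ of $m$ Bell samples satisfies

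$$H(S\mid Y)\le\tfrac23H(\pi)+\tfrac12 . \tag{B.3}$$

*Step 2: iteration.* Let $e_j$ be the conditional entropy of $S$ after $j$ independent batches. Every posterior is again a distribution on $\mathcal F$. Applying (B.3) to each posterior and averaging gives $e_{j+1}\le\frac23e_j+\frac12$. Therefore

$$e_j\le\tfrac32+(2/3)^je_0.$$

A Lagrangian is specified by $n$ vectors of $2n$ bits, so $e_0\le2n^2$. For $r=\lceil\log_{3/2}(4n^2)\rceil$ we get $e_r\le2$.

The largest atom of a distribution of entropy $e$ is at least $2^{-e}$. By Jensen's inequality, guessing the most likely group after $mr$ samples succeeds with probability at least $2^{-e_r}\ge1/4$.

*Step 3: removing the prior.* There are finitely many groups and finitely many maps $V^{mr}\to\mathcal F$. Step 2 holds for every prior. The minimax theorem therefore supplies a randomized decoder, with outputs in $\mathcal F$, that succeeds with probability at least $1/4$ for each $S\in\mathcal F$.

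*Step 4: testing and stopping.* Put $\ell=\lceil\log(3/\delta)\rceil$. In each trial, run this decoder on $mr$ fresh samples to obtain $\widehat S$. Stop and output $\widehat S$ if $\ell$ further samples all lie in it.

A correct candidate always passes, so the expected number of trials is at most four. An incorrect candidate meets $S$ in a proper subspace and passes with probability at most $2^{-\ell}$. The error probability is at most

$$\sum_{j\ge1}(3/4)^j2^{-\ell}\le\delta.$$

Conditional on the past, each sample costs at most $25+24\ln n$ expected settings, whatever the signs. Including the query that determines $s^\circ$, the expected total is at most

$$1+4(mr+\ell)(25+24\ln n).$$

This proves (3). □

## C EXPLICIT DECODERS

*Proof of Corollary 1.* Draw $\lceil\log(M/\delta)\rceil$ Bell samples and let $G$ be their span. Declare $P$ a relation exactly when $P\in G^\perp$. Every element of $S$ passes. If $P\notin S=S^\perp$, then $\omega(P,\cdot)$ is a nonzero functional on $S$, so each sample rejects $P$ with probability $1/2$. A union bound over the list finishes the proof. □

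*Proof of Corollary 2.* Let $\mathcal D$ be the set of strings of weight at most $w$, so $|\mathcal D|\le(4n)^w$. Apply Corollary 1 to $\mathcal D$ and put $S_0=\operatorname{span}(\mathcal D\cap G^\perp)$. This space always contains $\operatorname{span}(\mathcal D\cap S)$, and equals it with probability at least $1-\delta$.

By Lemma 2, $x(S_0)$ has codimension at most $k$ in $\mathbb F_2^n$. Extend it to $\mathbb F_2^n$ by at most $k$ unit vectors, and retrieve those addresses. By (1), each costs at most $25$ expected settings. On the success event, the retrieved relations and $S_0$ span $S$.

For known sets $R_1,\dots,R_J$, let $V_{R_j}$ be the space of strings supported in $R_j$. Use $\mathcal D=\bigcup_jV_{R_j}$, which has size at most $J4^w$. Then $S_0=\sum_j(V_{R_j}\cap G^\perp)$ can be computed by Gaussian elimination. □

*Proof of Corollary 3.* Put $d(S,S')=n-\dim(S\cap S')$ and $u=\lceil\sqrt{\log(2N/\delta)}\rceil$. Draw $u$ samples and choose any listed $S'$ that contains them. A group at distance at least $u$ from $S$ contains them with probability at most $2^{-u^2}\le\delta/(2N)$. So $d(S,S')<u$, except with probability $\delta/2$.

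Draw $u+\lceil\log(2/\delta)\rceil$ further samples, with span $G$. A union bound over the fewer than $2^u$ nonzero functionals on $S/(S\cap S')$ shows that $S=G+(S\cap S')$, except with probability $\delta/2$.

In that event, every element of $S'\cap G^\perp$ commutes with both summands and hence lies in $S$. Also $S\cap S'\subseteq S'\cap G^\perp$. Thus $S=G+(S'\cap G^\perp)$, which the decoder can compute.

For circuits, there are $(O(n^2))^\gamma$ gate sequences, so $\log N=O(\gamma\log n)$. □

## D LOWER BOUNDS

### D.1 Counting transcripts

There are $L_d=\prod_{i=1}^d(2^i+1)$ Lagrangians on $d$ qubits. Those containing an isotropic subspace $G$ correspond to the Lagrangians of $G^\perp/G$. A uniform $S$ therefore contains a given isotropic subspace of rank $r$ with probability $L_{n-r}/L_n$.

Let $\binom da_2$ count the $a$-dimensional subspaces of $\mathbb F_2^d$. Then

$$\binom da_2\frac{L_{d-a}}{L_d}=\prod_{i=0}^{a-1}\frac{2^{d-i}-1}{(2^{a-i}-1)(2^{d-i}+1)}\le\beta_a:=\prod_{i=1}^a\frac1{2^i-1}. \tag{D.1}$$

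In this subsection and the next, $S$ and its signs are uniform. The sign of each new independent relation is a fresh fair coin, and all other observed signs follow by multiplication. A learner can thus simulate the signs itself. After fixing its coins by averaging, we may assume that it is deterministic, sees unsigned answers, and makes exactly $t$ queries.

Let $G_j$ be the span of its first $j$ answers. Since $K(s_j)=G_j\cap M_{s_j}$, the chain $G_0\subseteq\dots\subseteq G_t$ determines the transcript.

**Lemma 5 (Weighted transcript count).** *Give a chain of final rank $r$ the weight $2^rL_{n-r}/L_n$. The possible chains have total weight at most $5^t$. Consequently,*

$$\Pr(\dim G_t\ge r)\le5^t2^{-r},\qquad \#\{\text{chains}\}\le5^t2^{-n}L_n. \tag{D.2}$$

*Proof.* Consider a chain ending in $G$ of rank $n-d$, with next setting $s$. The next space $G'$ is determined by $G'/G$. This is a subspace of the image of $M_s\cap G^\perp$ in $G^\perp/G$. That image is isotropic, so its dimension is at most $d$.

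There are thus at most $\binom da_2$ extensions that gain rank $a$, and each multiplies the weight by $2^aL_{d-a}/L_d$. By (D.1), one query multiplies the total weight by at most

$$\sum_{a\ge0}2^a\beta_a=1+2+\tfrac43+\tfrac8{21}+\tfrac{16}{315}+\dots<5 .$$

A chain occurs only if its final space lies in $S$, which gives the first bound in (D.2). Since $L_{n-r}\ge2^{n-r}$, every chain has weight at least $2^n/L_n$, which gives the second. □

*Proof of Proposition 1(a).* Take $n=q$. Each chain leads to one output, so the learner is correct for at most $5^t2^{-q}L_q$ groups. Success probability $2/3$ forces $5^t\ge2^{q-1}$. □

### D.2 Proof of the converse in Theorem 1

The Lagrangians with $K(Z^n)=0$ correspond to symmetric binary $n\times n$ matrices. They form a fraction $\prod_{i=1}^n(1+2^{-i})^{-1}\ge1/e$ of all Lagrangians.

Run the learner within its budget on a uniform $S$, and append one query whose axes match its output. We obtain a deterministic learner with $t$ queries such that

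$$\Pr\big(\mathbf 1\in x(G_t)\big)\ge\frac2{3e}. \tag{D.3}$$

We may assume $t\le\log n$. Put $r=\lfloor\frac14\log n\rfloor$. We show that $\mathbf 1\in x(G_t)$ and $\dim G_t\le r$ hold together with probability $o(1)$.

Describe such a chain by its sequence of rank gains and by independent generators $g_1,\dots,g_b$, where $b\le r$. Each generator is taken from the space $M_s$ of the round in which it is gained. There are at most $2^{t+r}$ gain sequences. Given that sequence and the earlier generators, the relevant setting is determined, so each generator has at most $2^n$ possible values.

Let $\mu_j$ be the least Hamming weight in $\mathbf 1+x(\operatorname{span}(g_1,\dots,g_j))$. Then $\mu_0=n$ and $\mu_b=0$. At the first $j$ with $\mu_j<n4^{-j}$, there is a vector

$$v\in\mathbf 1+x(\operatorname{span}(g_1,\dots,g_{j-1}))\quad\text{with}\quad |v|\ge\sqrt n,\qquad |v+x(g_j)|<|v|/4. \tag{D.4}$$

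For uniform $g\in M_s$, the bits of $x(g)$ are independent, and each is either fair or identically zero. On the support of $v$, each bit of $v+x(g)$ is therefore one with probability at least $1/2$. By Hoeffding's inequality, at most a fraction $e^{-\sqrt n/8}$ of $M_s$ satisfies (D.4) for a given $v$.

There are at most $r$ choices of $j$ and $2^r$ choices of $v$. Each gain sequence thus admits at most $r2^re^{-\sqrt n/8}\,2^{nb}$ such generator lists. Each list lies in $S$ with probability at most $L_{n-b}/L_n\le2^{-nb+r^2/2}$. The total probability is at most

$$r\,2^{t+2r+r^2/2}\,e^{-\sqrt n/8}=o(1).$$

Together with (D.2) and (D.3), this gives $2/(3e)\le5^t2^{-r}+o(1)$. Hence $t=\Omega(\log n)$. □

### D.3 Feedback, signs, and purity

*Proof of Proposition 1(b).* Use $w$ qubits and put the others in $|0\rangle$. For $a\in\{X,Y,Z\}^w$, let $E_a$ be the even-weight subspace of $M_a$. It has rank $w-1$ and is generated in weight two.

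Three Lagrangians contain $E_a$. One is $M_a$; call the others $S_a^0$ and $S_a^1$. Both are generated in weight at most $w$. Every element of $E_a^\perp\setminus M_a$ has a letter outside $\{I,a_i\}$ at every site $i$.

Choose states for $S_a^0$ and $S_a^1$ with equal signs on $E_a$. They give identical answers to any setting that agrees with $a$ at some site. For uniform $a$, the probability that one of $t$ nonadaptive settings disagrees with $a$ everywhere is at most $t(2/3)^w$. On a uniformly chosen $S_a^b$, the success probability is at most $\frac12+\frac t2(2/3)^w$. This proves the bound. □

*Proof of Proposition 1(c) and (d).* By (D.1), a uniform $S$ satisfies

$$\Pr(\dim K(s)\ge a)\le\beta_a\le2^{-a(a-1)/2}$$

for each fixed $s$. For $a=\lfloor3\sqrt n\rfloor+1$, this is less than $3^{-n}$. Some $S_*$ therefore has $\dim(S_*\cap M_s)\le3\sqrt n$ for all settings.

For (c), a query to a state with group $S_*$ has at most $2^{3\sqrt n}$ possible answers. Distinguishing the $2^n$ sign patterns requires $\Omega(\sqrt n)$ queries. Measuring a basis of $S_*$ jointly on one copy reveals the pattern.

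For (d), take the $2^n-1$ hyperplanes $E$ of $S_*$. For the lower bound, let them inherit their signs from one fixed state with group $S_*$. The outcome distribution of setting $s$ on the maximally mixed code state is determined by $E\cap M_s$. This is the kernel of a functional on $S_*\cap M_s$, so again there are at most $2^{3\sqrt n}$ answers, and $\Omega(\sqrt n)$ queries are needed.

For any signs, measuring a basis of $S_*$ gives one of two equally likely syndromes. Their difference is the functional with kernel $E$. Three copies show both syndromes with probability $3/4$. □

## E MEASUREMENT ACCESS AND EARLIER WORK

**Entangling measurements.** For the family of all stabilizer states, $\Theta(n)$ copies are optimal. This order is attained by Bell sampling (Montanaro, 2017) and by adaptive single-copy Clifford measurements (Bittel et al., 2026). Chang et al. (2026) give sharp bounds for collective measurements. These protocols use fewer copies than ours, but they require entangling operations. Theorem 3 concerns every subfamily, and its policy uses none.

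**Shallow and product measurements.** Cho & Kim (2026) learn almost all stabilizer groups with logarithmic-depth measurements and ask whether adaptivity can make shallow measurements work in the worst case. For pure stabilizer states, retrieving the $n$ unit addresses does so with $O(n)$ product settings. The GHZ obstruction behind Proposition 1(b) appears in their work and in Anonymous (2027).

Ouyang & Tomamichel (2022) and De Francesco (2026) learn sparse graph states in a known local frame. At small degree, that promise permits far fewer copies than we use. Leitch et al. (2026) analyze product-measurement learners for stabilizer codes. Local Pauli shadows (Huang et al., 2020) estimate signed expectations of arbitrary states, at a cost exponential in observable weight. Corollary 1 has no weight dependence, but it gives only magnitudes and requires a stabilizer target. Verification of a known group with few settings is studied by Dangniam et al. (2020).

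**Borrowed ingredients.** Lemma 2 is a one-query form of the graph-state normal form (Bouchet, 1988; Van den Nest et al., 2004), and Lemma 3 is a standard property of Bouchet's isotropic systems. The Bell expansion of $\psi\otimes\bar\psi$ underlies Bell sampling (Montanaro, 2017; Gross et al., 2021). Eliminating sparse candidates with logarithmically many Bell samples follows the approach of Montanaro & Shao (2022) for graph states. To our knowledge, the shrinking-window retrieval, inequality (2), and the resulting guarantee for every family are new.
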